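\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ba}{\bar a}
\newcommand{\tQ}{\tilde Q}

\title{Unadjusted Langevin sampling without smoothness:\\
sharp warm-start complexity under a Poincar\'e inequality\\
and a moment of the gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the unadjusted Langevin algorithm (ULA), with a constant step and no taming or smoothing, for densities $\pi\propto e^{-U}$ that satisfy a Poincar\'e inequality with constant $\gamma$ and a moment bound $\E_\pi|\nabla U|^p\le B^p$. The moment bound is preserved by mixtures and requires no continuity, growth or convexity. For every $p>2$ we determine the worst-case number of iterations needed to reach total variation error $\epsilon$ from a warm start. For $K=B^2/\gamma$ large and $\epsilon$ small it is
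\[
K\epsilon^{-2}+K^{\max\{p/(p-2),\,3/2\}}\,\epsilon^{-\max\{2/(p-2),\,1\}},
\]
up to logarithmic factors and with no further dependence on the dimension. At $p=2$ no polynomial bound holds, but ULA remains consistent, from any initial density, for every locally bounded potential with finite Fisher information. For dissipative potentials with a polynomially bounded gradient and a Poincar\'e inequality, a Gaussian start gives complexity $\tilde O(\epsilon^{-2})$ times a polynomial in the dimension and $1/\gamma$. No H\"older exponent appears.
\end{abstract}

\section{Introduction}

Many computations in Bayesian statistics and statistical physics come down to drawing a point from a density
\[
\pi(x)=e^{-U(x)}\Big/\int_{\R^d}e^{-U(y)}\,dy .
\]
The Langevin diffusion $dY_t=-\nabla U(Y_t)\,dt+\sqrt2\,dW_t$ preserves $\pi$. Its Euler discretization is the unadjusted Langevin algorithm (ULA),
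\begin{equation}\label{ula}
x_{n+1}=x_n-\eta\nabla U(x_n)+\sqrt{2\eta}\,z_n ,
\end{equation}
where $\eta>0$ and the $z_n$ are independent standard Gaussian vectors. When $\nabla U$ is Lipschitz, ULA has polynomial complexity under strong convexity \cite{Dal,DM} and under isoperimetric inequalities \cite{VW,Chewi}. Recent refinements are given in \cite{DK,PW}.

Mixtures fit this theory poorly, because their components may differ in smoothness and in tail behavior. For $\alpha$-H\"older gradients, the analyses in \cite{EH,Chewi,MH} give a total variation error of order $\eta^{\alpha/2}$. This leads to $\epsilon^{-2/\alpha}$ iterations, which degenerates as $\alpha\to0$. Nguyen \cite{Ng} asked for conditions suited to mixtures, and proposed a sum of H\"older moduli with polynomially growing constants, together with dissipativity. The bounds stated there degenerate in the same way. Discontinuous gradients have been treated under convexity \cite{DMM,Lehec}, and under semi-convexity with strong convexity at infinity \cite{JLMS}, with taming when the growth is superlinear \cite{LMS}. On a fixed time interval and in a fixed dimension, the Euler scheme has total variation error $O(\sqrt\eta)$ for bounded measurable drifts \cite{BJ}. There are also results for truncated drifts in $L^p(dx)$ with $p>d$ \cite{JMen}, for exponentially integrable drifts \cite{Shao}, and for singular drifts such as the Lennard-Jones force \cite{JMon,Joh}.

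We take up the question of \cite{Ng} with one condition in place of smoothness and dissipativity: a bound on
\[
B_p=\big(\E_\pi|\nabla U|^p\big)^{1/p}.
\]
The quantity $B_p^p$ is convex in $\pi$, so a mixture is no worse than its components. The case $p=2$ is finite Fisher information. The results are as follows.

First, assume finite Fisher information, a Poincar\'e inequality with constant $\gamma$, and an initial density at most $M\pi$. We prove that the law $\mu_n$ of $x_n$ satisfies
\[
\TV(\mu_n,\pi)\le C\sqrt\eta\,B_2+CM\Big(e^{-c\gamma\eta n}+n\,\E_\pi\min\big\{\sqrt\eta\,|\nabla U|,\ \eta^2|\nabla U|^4\big\}\Big),
\]
with universal constants. The last term tends to zero as $\eta\to0$ with $n\eta$ fixed.

Second, for $p>2$, fixed $M$ and $K=B_p^2/\gamma$, ULA reaches error $\epsilon$ in $\tilde O(N_p(K,\epsilon))$ iterations, where
\begin{equation}\label{Np}
N_p(K,\epsilon)=\frac K{\epsilon^2}+
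\begin{cases}
K^{p/(p-2)}\,\epsilon^{-2/(p-2)},&2<p\le4,\\
K^{p/(p-2)}\,\epsilon^{-1},&4\le p\le6,\\
K^{3/2}\,\epsilon^{-1},&p\ge6 .
\end{cases}
\end{equation}

Third, for large $K$ and small $\epsilon$, no constant step size chosen for the whole class does better than \eqref{Np}, up to logarithms. This holds already in dimension one. In particular, $p=2$ is the exact threshold for polynomial complexity.

Finally, taking $p$ of order $\log M$ removes the warm start for the potentials of \cite{Ng}. More generally it does so whenever dissipativity, a polynomial bound on the gradient and a Poincar\'e inequality hold.

The proof does not compare ULA with the diffusion. We construct a density close to $\pi$ that is almost invariant for the discrete chain, by applying a Fourier multiplier to $\pi^{1/p}$. A closely related multiplier, evaluated at the Langevin generator, defines the corrector of Pedrotti and Whalley \cite{PW} for smooth strongly convex potentials; Xin and Zhang \cite{XZ} use it for convex composite potentials. Our estimates on test functions are discrete analogues of those of Liskevich and Semenov \cite{LS} for Dirichlet operators with an $L^4$ drift, and we use a commutator estimate of DiPerna--Lions type \cite{DL}. The lower bound for $p>4$ uses the two-scale expansion of periodic homogenization \cite{BLP}.

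Section 2 gives the assumptions and Section 3 the upper bounds. Section 4 contains the lower bounds, Section 5 gives examples, and Section 6 concludes. Proofs are in the appendices.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm of vectors and the Hilbert--Schmidt norm of matrices. The norms of $L^t(dx)$ and $L^t(\pi)$ are $\|\cdot\|_t$ and $\|\cdot\|_{t,\pi}$. Measures are identified with their densities, and $\TV(\mu,\pi)=\frac12\|\mu-\pi\|_1$. Unless stated otherwise, $c,C>0$ are universal constants. The notation $\tilde O$ hides logarithmic factors.

\begin{assumption}[finite Fisher information]\label{A1}
$\pi\in W^{1,1}(\R^d)$ and $B_2<\infty$. Here $\nabla U=-\nabla\pi/\pi$ on $\{\pi>0\}$, extended to $\R^d$ in any Borel way.
\end{assumption}

\begin{assumption}[$PI(\gamma,\kappa)$]\label{A2}
There are $0<\gamma\le B_2^2$ and $\kappa\ge0$ such that, for all smooth bounded Lipschitz $g$,
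\[
\Var_\pi(g)\le\gamma^{-1}\E_\pi|\nabla g|^2+\kappa\|g\|_\infty^2 .
\]
\end{assumption}

\begin{assumption}[$M$-warm start]\label{A3}
The law of $x_0$ satisfies $\mu_0\le M\pi$.
\end{assumption}

\begin{remark}
The case $\kappa=0$ is the Poincar\'e inequality, denoted $PI(\gamma)$. There $\gamma\le B_2^2$ is automatic, by the Cram\'er--Rao inequality. The case $\kappa>0$ is a weak Poincar\'e inequality \cite{RW}, which allows heavy tails. In that case $\gamma\le B_2^2$ can be arranged by decreasing $\gamma$.
\end{remark}

The first two assumptions pass to mixtures by standard arguments.

\begin{lemma}\label{mix}
Let $\pi=\sum_iw_i\pi_i$ be a finite mixture of densities satisfying Assumption \ref{A1}. Then $B_p(\pi)^p\le\sum_iw_iB_p(\pi_i)^p$ for $p\ge2$. If every $\pi_i$ satisfies $PI(\gamma)$ and $\int\min(\pi_i,\pi_j)\ge\omega>0$ for all $i,j$, then $\pi$ satisfies $PI(\gamma\omega/3)$.
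\end{lemma}
\begin{proof}See Appendix \ref{pmix}.\end{proof}

\section{Convergence under Poincar\'e inequality}

\subsection{Main result: convergence under finite Fisher information}

For $p\ge4$ define the truncated moment
\[
\delta_p(\eta)=\E_\pi\min\big\{\sqrt\eta\,|\nabla U|,\ (\sqrt\eta\,|\nabla U|)^p\big\}.
\]
The change of variable $x\mapsto x/\sqrt\eta$ replaces $(\eta,B_p,\gamma)$ by $(1,\sqrt\eta B_p,\eta\gamma)$, so we state the two key lemmas for $\eta=1$. Let $Q$ be the transition kernel of \eqref{ula}, and put
\[
D_t(u)=\Big(\iint|u(y)-Qu(x)|^t\,\pi(dx)Q(x,dy)\Big)^{1/t}.
\]
The first lemma provides an almost invariant density.

\begin{lemma}\label{key}
There is a universal $C$ with the following property. Let Assumption \ref{A1} hold, and let $\eta=1$, $p\ge4$, $a\ge\delta_p(1)^{1/p}$ and $\ba=p^Ca\le1$. Then there is an integrable function $\nu_0$ with
\begin{equation}\label{close}
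\|\nu_0-\pi\|_1\le2B_2+\ba^2,\qquad\int\big(|\nu_0-\pi|-\pi/4\big)_+\le\ba^p,
\end{equation}
such that, for every bounded Borel function $u$,
\begin{equation}\label{defect}
\Big|\int\nu_0\,(Qu-u)\Big|\le\ba^2\|Qu-u\|_{p/(p-2),\pi}+\tau D_{m/(m-1)}(u)+\rho\|u\|_\infty .
\end{equation}
The parameters can be chosen as follows.
\begin{itemize}
\item[(i)] If $p\le6$ and $t>0$ satisfies $\theta:=(a^p/t^2)^{2/(p-2)}\le1$, take $m=2$, $\tau=C\theta t$ and $\rho=C\theta t^2$.
\item[(ii)] If $p\ge6$, take $m=p/3$, $\tau=\ba^3$ and $\rho=\ba^p$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendices \ref{dens}--\ref{pkey}.\end{proof}

The second lemma turns \eqref{defect} into convergence. Its proof removes the three terms on the right by changing the density, tilting the kernel, and occasionally restarting the chain.

\begin{lemma}\label{transfer}
In the setting of Lemma \ref{key}, let Assumptions \ref{A2} and \ref{A3} hold. Put $\rho_1=\rho+(8\tau)^m+(2\ba)^p$. Then, for $n\ge1$,
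\[
\TV(\mu_n,\pi)\le C\big(B_2+\ba^2+\sqrt n\,M^{1/m}\tau\big)+CM\big(e^{-c\gamma n}+\kappa+n\rho_1\big).
\]
\end{lemma}
\begin{proof}See Appendix \ref{ptransfer}.\end{proof}

\begin{thm}\label{T1}
Under Assumptions \ref{A1}--\ref{A3}, for all $\eta>0$ and $n\ge1$,
\[
\TV(\mu_n,\pi)\le C\sqrt\eta\,B_2+CM\big(e^{-c\gamma\eta n}+\kappa+n\,\delta_4(\eta)\big).
\]
\end{thm}

\begin{cor}\label{consistent}
Let Assumption \ref{A1} hold and let $U$ be locally bounded. For every initial law with a density,
\[
\lim_{T\to\infty}\limsup_{\eta\to0}\ \TV(\mu_{\lceil T/\eta\rceil},\pi)=0 .
\]
\end{cor}
\begin{proof}See Appendix \ref{pthm} for both statements.\end{proof}

\begin{remark}
Total variation cannot be replaced here by $\mathrm{KL}(\mu_n|\pi)$, the divergence used in \cite{Ng}. For $U(x)=|x|^3$ on $\R$, one has $\E|x_n|\to\infty$ as $\eta\to0$ with $n\eta$ fixed \cite{HJK}. Since $\E|x_n|\le\mathrm{KL}(\mu_n|\pi)+\log\E_\pi e^{|x|}$, the divergence tends to infinity as well.
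\end{remark}

\subsection{Convergence under higher moments}

\begin{thm}\label{T2}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $B_p<\infty$ for some $p\ge4$. For all $\eta>0$ and $n\ge1$,
\[
\TV(\mu_n,\pi)\le C\sqrt\eta\,B_2+CM\big(e^{-c\gamma\eta n}+\kappa\big)+
\begin{cases}
C\big(Mn\,\eta^{p/2}B_p^p\big)^{2/(p-2)},&4\le p\le6,\\[2pt]
p^CM^{3/p}\sqrt n\,\eta^{3/2}B_p^3,&p\ge6 .
\end{cases}
\]
\end{thm}

\begin{cor}\label{complexity}
Let $p>2$ and $0<\epsilon<1/2$. Suppose that Assumptions \ref{A1} and \ref{A3} hold, that $B_p\le B$, and that $\pi$ satisfies $PI(\gamma)$. There are $\eta$ and $n$, depending only on $(p,B,\gamma,M,\epsilon)$, such that
\[
\TV(\mu_n,\pi)\le\epsilon,\qquad n=\tilde O\big(N_p(B^2/\gamma,\epsilon)\big).
\]
The hidden factor is a power of $\log(1/\epsilon)$ times a constant, both depending only on $p$ and $M$.
\end{cor}
\begin{proof}See Appendix \ref{pthm} for both statements.\end{proof}

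\section{Extended result: matching lower bounds}

\begin{thm}\label{T3}
For every $p>2$ there are $c_p,C_p>0$ with the following property. Let $K=B^2/\gamma\ge C_p$ and $0<\epsilon\le c_p$. Suppose that a pair $(\eta,n)$ gives $\TV(\mu_n,\pi)\le\epsilon$ for every locally Lipschitz potential on $\R$ with $B_p\le B$ and $PI(\gamma)$, and for every $2$-warm start. Then
\[
n(\log n)^{C_p}\ge c_p\,N_p(K,\epsilon).
\]
For $p=2$, consequently, no bound polynomial in $K$ and $1/\epsilon$ holds.
\end{thm}
\begin{proof}See Appendix \ref{plower}.\end{proof}

Three mechanisms produce \eqref{Np}. The last Gaussian increment erases fine oscillations of $\pi$, which gives $K/\epsilon^2$. For $p\le4$, the chain can hit a steep wall and be thrown far away; this occurs even for strongly convex $U$. For $p\ge4$, an asymmetric ripple in $U$ acts as a ratchet on the discrete chain and pumps mass through a bottleneck.

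\section{Applications}

\begin{example}[mixture locally smooth potentials, from a Gaussian start]\label{cold}
Let $U$ be locally Lipschitz and let $\pi$ satisfy $PI(\gamma)$. Suppose that, almost everywhere,
\[
|\nabla U(x)|\le L(1+|x|^k),\qquad\langle\nabla U(x),x\rangle\ge a_0|x|^\beta-a_1,
\]
with $k\ge0$ and $a_0,a_1,\beta>0$. This includes both classes of \cite{Ng}, with $k=\ell_G+\alpha_{GN}$ or $k=\ell_H+\alpha_{HN}+1$ in the notation used there. In this example constants depend on $L,k,a_0,a_1,\beta$.

Integration along rays gives $c|x|^\beta-C\le U(x)-U(0)\le C(1+|x|^{k+1})$. Integration by parts gives $a_0\E_\pi|x|^{j+\beta}\le(d+j+a_1)\E_\pi|x|^j$ for $j\ge0$. Hence $B_p\le C(d+p)^{k/\beta}$.

Take $x_0\sim N(0,I_d)$. Conditioning on $|x_0|\le\sqrt d+\sqrt{2\log(2/\epsilon)}$ costs at most $\epsilon/2$ in total variation. The conditioned law is $M$-warm with $\log M=\tilde O(d^{\max\{1,(k+1)/2\}})$. Apply Theorem \ref{T2} with $p=\max\{6,\log M\}$, so that $M^{3/p}\le e^3$, and with $n\eta\asymp\gamma^{-1}\log(CM/\epsilon)$. The error is at most $\epsilon$ after
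\[
n=\tilde O\Big(\frac{d^{\max\{1,(k+1)/2\}+2k/\beta}}{\gamma\,\epsilon^2}+\frac{d^{C'}}{\gamma^{3/2}\,\epsilon}\Big)
\]
iterations, where $C'$ depends only on $k$ and $\beta$. The gradient may be discontinuous and may grow superlinearly.
\end{example}

\begin{example}[mixtures with different tails]
Let $\pi_i\propto\exp(-\sum_j|(S_i(x-m_i))_j|^{q_i})$, with $S_i$ invertible and $1\le q_i\le\bar q$. These range from Laplace laws to laws with tails lighter than Gaussian. Suppose that the singular values of all $S_i$ lie in $[s_-,s_+]$. By the product structure, $B_6(\pi_i)\le Cs_+\sqrt d$ and $\pi_i$ satisfies $PI(cs_-^2)$, with constants depending on $\bar q$. If the pairwise overlaps are at least $\omega$, Lemma \ref{mix} gives $K\le Cd\,s_+^2/(s_-^2\omega)$ for any mixture of the $\pi_i$. From a warm start, $\tilde O(K\epsilon^{-2}+K^{3/2}\epsilon^{-1})$ iterations suffice, whatever the weights and the number of components.
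\end{example}

\begin{example}[a singular potential]
Let $\pi\propto e^{-|x|^2/2}\prod_{i<j}(x_j-x_i)^\beta$ on $\{x_1<\dots<x_d\}$, with $\beta>1$. This law is strongly log-concave and satisfies $PI(1)$. Fix $2<p<\beta+1$ and put $g=x_{i+1}-x_i$. Integrating by parts in the direction that shifts $x_{i+1},\dots,x_d$ together gives
\[
(\beta+1-p)\,\E_\pi g^{-p}\le\E_\pi\Big[g^{1-p}\sum_{j>i}x_j\Big].
\]
Since $|x|^2$ is chi-squared with $O(d^2)$ degrees of freedom, H\"older's inequality gives $\|1/g\|_{p,\pi}=O(d^{3/2})$, and so $B_p=O(d^3)$. Thus untamed ULA samples this log-gas from a warm start in a number of steps polynomial in $d$ and $1/\epsilon$.
\end{example}

\section{Conclusion}

From a warm start, a Poincar\'e inequality and one moment of the gradient of order $p>2$ make ULA polynomial, and \eqref{Np} is its worst-case complexity up to logarithms. The lower bounds concern ULA with a constant step on this class. Better bounds hold under additional smoothness, and for other algorithms under a global H\"older condition \cite{CCDR}. We have not optimized the dependence on $M$ or the exponent $C'$ in Example \ref{cold}. It would be interesting to know whether variable step sizes change \eqref{Np}.

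\appendix

\section{Definitions and conventions}

In the appendices $\eta=1$ unless stated otherwise, and $b=-\nabla U$, so that $\nabla\pi=b\pi$. Put
\[
G_s=e^{s\Delta},\qquad G=G_1,\qquad H=G_{1/2},\qquad J=\int_0^1G_s\,ds,\qquad A=1-G=-\Delta J .
\]
Then $Qu(x)=Gu(x+b(x))$. An \emph{average} is $J$ or one of the $G_s$ with $0\le s\le1$. It has the form $Tg(x)=\E g(x+Z)$, where $Z$ is a centered Gaussian vector or a scale mixture of such vectors.

Write $\lambda$ for the Fourier symbol of $-\Delta$. Let $\Theta$ and $\Psi$ be the operators with symbols $1/\lambda-1/(e^\lambda-1)$ and $(\lambda/2)/\sinh(\lambda/2)$. Then
\begin{equation}\label{ids}
J\Psi=H,\qquad H\Psi=1+\Delta\Theta,\qquad\Psi=H-\Delta H(1-\Theta).
\end{equation}
In Appendices \ref{dens}--\ref{ptransfer} and \ref{useful} we fix $p\ge4$ and set
\[
q=\frac p{p-2},\qquad r=\frac p{p-3},\qquad\text{so that}\quad\frac1q=\frac1p+\frac1r=1-\frac2p .
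\]
There, $X\lesssim Y$ means $X\le p^CY$. No constant depends on $d$.

\section{Proofs under Poincar\'e inequality}

\subsection{Proof of Lemma \ref{mix}}\label{pmix}
The vector $\nabla\pi/\pi$ is the mean of the vectors $\nabla\pi_i/\pi_i$ with weights $w_i\pi_i/\pi$. Jensen's inequality gives the first claim. Let $m_i$ and $V_i$ be the mean and variance of $g$ under $\pi_i$. Integrating $(m_i-m_j)^2\le2(g-m_i)^2+2(g-m_j)^2$ against $\min(\pi_i,\pi_j)$ gives $\omega(m_i-m_j)^2\le2V_i+2V_j$. Hence
\[
\Var_\pi g=\sum_iw_iV_i+\tfrac12\sum_{i,j}w_iw_j(m_i-m_j)^2\le(1+2/\omega)\gamma^{-1}\E_\pi|\nabla g|^2 .
\]

\subsection{The corrected density}\label{dens}

Let $\phi=\pi^{1/p}$, $\cB=\{|b|>1/p\}$ and $\bar b=b1_{\cB^c}$. Call a function \emph{small} if its $L^p(dx)$ norm is $\lesssim a$. By the definition of $\delta_p$, the functions $\phi\bar b$, $\phi1_\cB$ and $(\pi|b|1_\cB)^{1/p}$ are small.

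Below, $\sigma$ is a nonnegative small function and $\ba$ is a number of the form $p^Ca$. Both are enlarged a bounded number of times. Taking the constant in Lemma \ref{key} large, we may assume that all intermediate values of $\ba$ are at most $1/p$. A \emph{weight} is a function $w$ such that $w-\phi$ is small. For $0\le j\le3$, the symbol $\cO_j$ denotes any function whose norm is pointwise $\lesssim\phi^{p-j}\sigma^j+\sigma^p$. For instance, $\nabla\pi=\cO_0$.

Separating the cases $z\le y/p$ and $z>y/p$ gives
\begin{equation}\label{elem}
(y+z)^k\le e\,y^k+\big((p+1)z\big)^k\qquad(y,z\ge0,\ 0\le k\le p).
\end{equation}
This inequality keeps all constants polynomial in $p$. It also shows that, in the definition of $\cO_j$, one may replace $\phi$ by $|w|$ for any weight $w$.

\begin{lemma}\label{weights}
Let $w$ be a weight, and let $Tg=\E g(\cdot+Z)$ be an average.
\begin{itemize}
\item[(a)] The function $(\E|w(x+Z)-\phi(x)|^p)^{1/p}$ is small. Hence $Tw$ is a weight and $T\cO_0=\cO_0$.
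\item[(b)] If $0\le g\lesssim1$, then $\int|w|^pTg\le e\int\pi g+\ba^p$ and $\int\pi g\le e\int|w|^pTg+\ba^p$.
\item[(c)] For $k\in\{p/2,p\}$, one has $\big|T|w|^k-|Tw|^k\big|\le\phi^{k-2}\sigma^2+\sigma^k$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a) it suffices to treat $w=\phi$. Fix $z$. For almost every $x$, the function $g(s)=\pi(x+sz)$ is absolutely continuous, with $g'=g\,b\cdot z$. Let $E=\int_0^1g\,|b\cdot z|1_\cB\,ds$; if $E=0$, replace it by a positive number tending to zero. Then
\[
\big|\big((g+E)^{1/p}\big)'\big|\le g^{1/p}|\bar b\cdot z|+E^{1/p-1}g\,|b\cdot z|1_\cB .
\]
Since $0\le(g+E)^{1/p}-g^{1/p}\le E^{1/p}$, we get
\[
|\phi(x+z)-\phi(x)|\le\int_0^1|(\phi\bar b)(x+sz)\cdot z|\,ds+2E^{1/p}.
\]
Put $z=Z$, take the $L^p(dx\,d\PP)$ norm, and use $\E|y\cdot Z|^p\le(C\sqrt p\,|y|)^p$. This proves (a).

For (b), apply \eqref{elem} to compare $|w(x)|^p$ and $\phi(x+Z)^p$ in both directions, multiply by $g(x+Z)$, and integrate. For (c), expand $|y|^k$ to second order around $y=Tw(x)$. The linear term has mean zero, and (a) and \eqref{elem} bound the remainder.
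\end{proof}

Define
\[
\psi=G_{1/4}\phi,\qquad\zeta=\Psi\phi,\qquad\xi=H\zeta,\qquad\nu_0=H|\zeta|^p .
\]
Apply \eqref{grad} of Appendix \ref{useful} to $\phi-\phi(x)$. By Lemma \ref{weights}(a), $\nabla G_{1/8}\phi$ is small. By Lemma \ref{heat}, $\nabla\psi$ and $\Delta\psi$ are small. By \eqref{ids},
\[
\zeta=G_{1/4}\big(\psi-(1-\Theta)\Delta\psi\big),
\]
and $\Theta$ is bounded on $L^p$ by Lemma \ref{tame}. Therefore $\psi$, $\zeta$ and $\xi$ are weights with small gradients. Since $J\zeta=H\phi$, Lemma \ref{weights} and Taylor's formula give
\begin{equation}\label{facts}
J|\zeta|^p-H\pi=\cO_2,\qquad
\nu_0=\pi+p\phi^{p-1}(\xi-\phi)+\cO_2,\qquad
\nabla\nu_0=p\phi^{p-1}\nabla\xi+\cO_2 .
\end{equation}
For the last identity, write $\nabla\nu_0=pH(|\zeta|^{p-2}\zeta\nabla\zeta)$ and replace the undifferentiated $\zeta(x+Z)$ by $\phi(x)$.

We can now prove \eqref{close}. By \eqref{facts}, $|\nu_0-\pi|\le\phi^{p-1}\sigma+\sigma^p$. This is at most $\pi/4$ where $\phi\ge8\sigma$, and at most $(8\sigma)^p$ elsewhere, which gives the second bound.

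For the first bound, write $\approx$ for equality up to an error $\ba^2$ in $L^2(dx)$. The operator $\Psi$ is a contraction on $L^2$, so Lemma \ref{weights}(c) gives
\[
|\xi|^{p/2}\approx H|\zeta|^{p/2}=\Psi J|\zeta|^{p/2}\approx\Psi(H\phi)^{p/2}\approx\Psi H\sqrt\pi .
\]
The symbol of $1-\Psi H$ lies in $[0,\sqrt\lambda]$. Hence $\|\Psi H\sqrt\pi-\sqrt\pi\|_2\le\|\nabla\sqrt\pi\|_2=B_2/2$. Also $\||\xi|^{p/2}\|_2\le2$ and $\nu_0=|\xi|^p+\cO_2$. The first bound now follows from the Cauchy--Schwarz inequality.

\subsection{Regularity of test functions}

Fix $u$ with $\|u\|_\infty\le1$, and put
\[
f=Qu-u,\qquad v=Hu,\qquad S=\|f\|_{q,\pi}+\ba\|\nabla v\|_{r,\pi}+\ba^{p-2}.
\]
By \eqref{grad}, $|\nabla v|+|\nabla^2v|\lesssim1$. So Lemma \ref{weights}(b) lets us change weights and insert averages in the $L^q$ and $L^r$ norms below. The additive costs are $\ba^{p-2}$ and $\ba^{p-3}$, respectively.

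\begin{lemma}\label{reg}
For $\tilde v\in\{v,Hv\}$,
\[
a\|\nabla\tilde v\|_{r,\pi}+\|\nabla^2\tilde v\|_{q,\pi}+\|\nabla(\psi^{p-2}\nabla\tilde v)\|_q+\|\psi^{p-2}\Delta\tilde v\|_q\lesssim S .
\]
\end{lemma}
\begin{proof}
We have $Qu-Gu=Hv(\cdot+b)-Hv$. By \eqref{CM},
\[
|Qu-Gu|\lesssim|\bar b|\,(H|\nabla v|^r)^{1/r}+1_\cB .
\]
Since $Au=(Qu-Gu)-f$, H\"older's inequality gives $\|Au\|_{q,\pi}\lesssim S$.

Let $W=\psi^{p-2}\nabla Jv$. Then $\dv W=-\psi^{p-2}HAu+\nabla\psi^{p-2}\cdot J\nabla v$, and $\nabla W$ has the same antisymmetric part as $\nabla\psi^{p-2}\otimes J\nabla v$. Both have $L^q$ norm $\lesssim S$. By \eqref{riesz}, $\|\nabla W\|_q\lesssim S$.

Let $V=\psi^{p-2}\nabla v$. For the increment $Z$ of an average, the function
\[
\big(\psi^{p-2}(x+Z)-\psi^{p-2}(x)\big)\nabla v(x+Z)
\]
has $L^q(dx\,d\PP)$ norm $\lesssim S$, by \eqref{elem}, Lemma \ref{weights} and H\"older's inequality. Using this for $J$, and then for $H$ together with \eqref{grad}, we obtain
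\[
\|JV-W\|_q\lesssim S,\qquad\|\nabla HV-\psi^{p-2}\nabla^2Hv\|_q\lesssim S .
\]
By \eqref{ids}, $\nabla HV=\Psi\nabla W+\nabla\Psi(JV-W)$. Its $L^q$ norm is $\lesssim S$ by Lemma \ref{tame}. Hence $\|\nabla^2Hv\|_{q,\pi}\lesssim S$.

Since $u=Hv+Au$, we have $\nabla^2v=H\nabla^2Hv+\nabla^2HAu$. By \eqref{grad}, $\|\nabla^2v\|_{q,\pi}\lesssim S$. The third term of the statement is now bounded by the product rule, and the fourth by the first inequality in \eqref{riesz}. The first term is bounded by Lemma \ref{weights}(b).
\end{proof}

\subsection{Proof of Lemma \ref{key}}\label{pkey}

It remains to prove \eqref{defect}, and by homogeneity we may keep $\|u\|_\infty\le1$. Call a number \emph{negligible} if its absolute value is $\lesssim\ba^2S$. Write $\equiv$ for equality up to a negligible number. Steps 1--3 show that
\begin{equation}\label{goal}
\int\nu_0f\equiv0 .
\end{equation}
Let $\tilde v\in\{v,Hv\}$. By H\"older's inequality, $\int\cO_3\cdot\nabla\tilde v\equiv0$. We also use the following rule:
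\begin{equation}\label{rule}
h\in W^{1,1},\quad h=\cO_2,\quad\nabla h=\cO_0\qquad\Longrightarrow\qquad\int\nabla h\cdot\nabla\tilde v\equiv0 .
\end{equation}
To prove it, enlarge $\sigma$ so that $|h|\le\psi^{p-2}\sigma^2+\sigma^p$. Let $\bar h$ be $h$ clipped to $[-\psi^p,\psi^p]$. Then $|\bar h|\le4\psi^{p-2}\sigma^2$, so $\int\nabla\bar h\cdot\nabla\tilde v=-\int\bar h\Delta\tilde v\equiv0$ by Lemma \ref{reg}. The function $h-\bar h$ vanishes where $\psi\ge2\sigma$. Therefore
\[
\|\nabla(h-\bar h)\|_1\le\int_{\psi<2\sigma}\big(|\nabla h|+|\nabla\psi^p|\big)\le\ba^p,
\]
and \eqref{rule} follows.

\emph{Step 1: reduction to a flux.} Taylor's formula and \eqref{CM} give
\[
|Qu-Gu-\bar b\cdot\nabla Hv|\lesssim|\bar b|^2(H|\nabla^2v|^q)^{1/q}+1_\cB .
\]
By Lemma \ref{reg}, the integral of the right side against $\nu_0=\cO_0$ is negligible. Next, apply \eqref{rule} to $h=J|\zeta|^p-H\pi$, using \eqref{facts}:
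\[
\int\nu_0Au=\int\nabla J|\zeta|^p\cdot\nabla v\equiv\int\nabla H\pi\cdot\nabla v=\int\pi b\cdot\nabla Hv\equiv\int\pi\bar b\cdot\nabla Hv .
\]
Therefore $\int\nu_0f\equiv\int(\nu_0-\pi)\bar b\cdot\nabla Hv$.

\emph{Step 2: removing the rough gradient.} Choose $\Phi\in C_c^1(0,\infty)$ with $\Phi(y)=\log y-y+1$ on $[1/2,2]$. The function $\nu_0$ is smooth and positive. Put $h=\nu_0\Phi(\pi/\nu_0)$. Then $h\in W^{1,1}$, and both $h$ and $\nabla h$ are $\cO_0$.

Consider the set $\{\phi>p^C\sigma\}$, where $C$ is large and $\sigma\ge\phi1_\cB$. On this set $b=\bar b$, and \eqref{facts} gives $\pi/\nu_0\in[1/2,2]$. Hence, on this set,
\[
\nabla h=(\nu_0-\pi)\bar b+\log\frac\pi{\nu_0}\,\nabla\nu_0,\qquad
\Big|\log\frac\pi{\nu_0}+p\,\frac{\xi-\phi}\phi\Big|\lesssim\frac{\sigma^2}{\phi^2},\qquad
|h|\lesssim\phi^{p-2}\sigma^2 .
\]
Off this set, every $\cO_0$ function is bounded by the $p$-th power of a small function. Using \eqref{facts} once more, we find that everywhere $h=\cO_2$ and
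\[
(\nu_0-\pi)\bar b=\nabla h+p^2\psi^{p-2}(\xi-\phi)\nabla\xi+\cO_3 .
\]
Put $V=\psi^{p-2}\nabla Hv$. By \eqref{rule}, $\int\nu_0f\equiv p^2\int V\cdot\nabla\xi\,(\xi-\phi)$.

\emph{Step 3: the remaining flux is a divergence.} By Lemma \ref{reg}, $\|\nabla V\|_q\lesssim S$. So Lemma \ref{tame} lets us move $G_{1/4}$, $\Theta$ or $\Psi$ from one small factor to the other at negligible cost. Put $\chi_1=\Psi\psi$ and $\chi_2=\Theta\psi$. Their gradients and Laplacians are small. By \eqref{ids}, $\nabla\xi=G_{1/4}\nabla\chi_1$ and $G_{1/4}(\xi-\phi)=\Delta\chi_2$. Hence
\[
\int V\cdot\nabla\xi\,(\xi-\phi)\equiv\int V\cdot\nabla\chi_1\,\Delta\chi_2\equiv\int V\cdot\nabla\chi_2\,\Delta\chi_1 .
\]
On the other hand,
\[
\nabla\chi_1\Delta\chi_2+\nabla\chi_2\Delta\chi_1=\dv(\nabla\chi_1\otimes\nabla\chi_2+\nabla\chi_2\otimes\nabla\chi_1)-\nabla(\nabla\chi_1\cdot\nabla\chi_2).
\]
After integration by parts, the sum of the last two integrals is at most $\ba^2(\|\nabla V\|_q+\|\dv V\|_q)$ in absolute value. This is negligible by \eqref{riesz}, and \eqref{goal} is proved.

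\emph{Step 4: the case $p\ge6$.} At $y=x+Z$, the density of $Q(x,\cdot)$ with respect to $G(x,\cdot)$ is $\exp(b\cdot Z/2-|b|^2/4)$. For $x\notin\cB$ it is at least $1/2$ unless $|b\cdot Z|\ge1$, an event of probability at most $(C\sqrt p\,|b|)^p$. Thus, as measures on pairs $(x,y)$,
\begin{equation}\label{dom}
\pi\otimes G\le2\,\pi\otimes Q+(\text{a measure of mass at most }\ba^p).
\end{equation}
Let $k\in\{2,r\}$. By \eqref{grad}, $H|\nabla v|^k\lesssim G|u-z|^k$ for every constant $z$. At the point $x$ choose $z=Qu(x)$. Lemma \ref{weights}(b) and \eqref{dom} then give
\begin{equation}\label{edge}
\|\nabla v\|_{k,\pi}\lesssim D_k(u)+\ba^{p/k}.
\end{equation}
Now \eqref{goal} and \eqref{edge} with $k=r$ prove (ii).

\emph{Step 5: the case $p\le6$.} All constants are now universal, so we may replace $\ba$ by $a$ in $S$. Let $Y^{2q}=\int\psi^p|\nabla v|^{2q}$. Integrate by parts, and use $|v|\le1$, H\"older's inequality and Lemma \ref{reg}:
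\[
Y^{2q}\le C\int\psi^2|\nabla v|^{2q-2}\Big(\psi^{p-2}|\Delta v|+\psi^{p-2}|\nabla^2v|+\psi^{p-3}|\nabla\psi||\nabla v|\Big)\le CY^{2q-2}S .
\]
By Lemma \ref{weights}(b), $\|\nabla v\|_{2q,\pi}^2\le CS$. Put $\vartheta=3-p/2\in[0,1]$. Then
\[
\frac1r=\frac{1-\vartheta}2+\frac\vartheta{2q},\qquad a^{3-\vartheta}=a^{p/2}=t\,\theta^{1-\vartheta/2}.
\]
H\"older's and Young's inequalities give
\[
a^3\|\nabla v\|_{r,\pi}\le C\big(\theta t\|\nabla v\|_{2,\pi}\big)^{1-\vartheta}(\theta t^2)^{\vartheta/2}(a^2S)^{\vartheta/2}\le C\theta t\|\nabla v\|_{2,\pi}+C\theta t^2+\tfrac12a^2S .
\]
Insert this in the definition of $a^2S$ and absorb the last term. Since $a^p\le\theta t^2$ and $a^{p/2}\le t$, inequality \eqref{edge} with $k=2$ yields
\[
a^2S\le C\big(a^2\|f\|_{q,\pi}+\theta tD_2(u)+\theta t^2\big).
\]
Together with \eqref{goal}, this proves (i).\qed

\subsection{Proof of Lemma \ref{transfer}}\label{ptransfer}

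We may assume $B_2\le1$, and hence $\gamma\le1$.

\emph{Step 1: an exactly stationary chain.} Apply the Hahn--Banach theorem to \eqref{defect} on $C_0(\R^d)$. We obtain $w$ with $\|w\|_{p/2,\pi}\le\ba^2$, and $g$ of norm at most $\tau$ in $L^m(\pi\otimes Q)$, such that
\[
\Big|\int(\nu_0-w\pi)(Qu-u)-\iint g(x,y)\big(u(y)-Qu(x)\big)\,\pi(dx)Q(x,dy)\Big|\le\rho\|u\|_\infty .
\]
Let $\nu_1$ be $\nu_0-w\pi$ clipped to $[\pi/2,3\pi/2]$, and let $\bar g$ be $g$ clipped to $[-1/8,1/8]$. We have $(|w|-1/4)_+\le(4|w|)^{p/2}$ and $|g-\bar g|\le(8|g|)^m$. With \eqref{close}, this shows that the display holds for $\nu_1$ and $\bar g$, with $C\rho_1$ in place of $\rho$.

Put $g_0(x,y)=\bar g(x,y)-\int\bar g(x,z)Q(x,dz)$, and
\[
Q'(x,dy)=\Big(1-\frac{\pi(x)}{\nu_1(x)}\,g_0(x,y)\Big)Q(x,dy),\qquad\nu=\nu_1\Big/\int\nu_1 ,
\]
with $Q'=Q$ where $\pi(x)=0$. Then $Q'$ is a Markov kernel with $Q'\ge Q/2$, and
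\[
\pi/3\le\nu\le3\pi,\qquad\|\nu-\pi\|_1\le C(B_2+\ba^2),\qquad\|\nu Q'-\nu\|_1\le C\rho_1 .
\]
After a step of $Q'$ that lands at $y$, let the chain survive with probability $\min\{1,\nu(y)/\nu Q'(y)\}$. Otherwise restart it from the normalized density $(\nu-\nu Q')_+$. The resulting kernel $\tQ$ preserves $\nu$. In stationarity it restarts with probability at most $C\rho_1$ per step.

\emph{Step 2: comparison with ULA.} Since $\mu_0\le3M\nu$, we have $\mu_0\tQ^j\le3M\nu\le9M\pi$ for every $j$. So the probability of a restart within $n$ steps is at most $CMn\rho_1$.

Now apply the same survival rule to $Q'$ and to $Q$, but send the chain to a cemetery state instead of restarting it. By data processing, the one-step relative entropy of the first killed chain with respect to the second is at most
\[
\mathrm{KL}\big(Q'(x,\cdot)\,|\,Q(x,\cdot)\big)\le4\int g(x,y)^2\,Q(x,dy).
\]
The surviving law of the first killed chain is a subprobability bounded by $9M\pi$. By the chain rule and H\"older's inequality, the relative entropy of the two path laws is at most $4n(9M)^{2/m}\tau^2$. The surviving law of the second killed chain is bounded by $\mu_n$. Pinsker's inequality therefore gives, for every Borel set $E$,
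\[
\mu_n(E)\ge\mu_0\tQ^n(E)-CMn\rho_1-C\sqrt n\,M^{1/m}\tau .
\]

\emph{Step 3: mixing.} Let $(X,Y)\sim\nu\otimes\tQ$. For $|u|\le1$ put $\mathcal E(u)=\E|u(Y)-\tQ u(X)|^2$. By \eqref{dom} and Step 1,
\[
\mathcal D:=\iint|u(y)-\tQ u(x)|^2\,\pi(dx)G(x,dy)\le12\,\mathcal E(u)+C\rho_1 .
\]
By the Cauchy--Schwarz inequality, both $\E_\pi|\nabla Gu|^2$ and $\E_\pi|Gu-\tQ u|^2$ are at most $\mathcal D$. Assumption \ref{A2}, applied to $Gu$, gives
\[
\Var_\nu u=\mathcal E(u)+\Var_\nu\tQ u\le\mathcal E(u)+6\big(\mathcal D+\mathcal D/\gamma+\kappa\big).
\]
Hence $\mathcal E(u)\ge c\gamma\Var_\nu u-C(\rho_1+\gamma\kappa)$. Let $\tQ^*$ be the adjoint of $\tQ$ in $L^2(\nu)$. Then
\[
\Var_\nu u-\Var_\nu\tQ u=\mathcal E(u),\qquad
\Var_\nu u-\Var_\nu\tQ^*u=\E|u(X)-\tQ^*u(Y)|^2\ge\mathcal E(\tQ^*u).
\]
By iteration, both $\Var_\nu\tQ^ju$ and $\Var_\nu\tQ^{*j}u$ are at most $e^{-c\gamma j}+C(j\rho_1+\kappa)$. With $j=\lfloor n/2\rfloor$,
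\[
|\mu_0\tQ^nu-\nu u|=\big|\mathrm{Cov}_\nu\big(\tQ^{*j}(\mu_0/\nu),\,\tQ^{n-j}u\big)\big|\le CM\big(e^{-c\gamma n}+\kappa+n\rho_1\big).
\]
The three steps together prove the lemma.\qed

\subsection{Proofs of Theorems \ref{T1} and \ref{T2} and their corollaries}\label{pthm}

\emph{Theorem \ref{T1}.} Take $p=4$, $a^4=\delta_4(1)$ and $t=(Mn)^{-1/2}$, so that $\theta=Mn\delta_4(1)$. If $\theta>1$ or $\ba>1$, the claim is trivial. Otherwise apply Lemmas \ref{key}(i) and \ref{transfer}. We have $\sqrt{nM}\,\tau+Mn\rho_1\le C\theta$. Also $a^2\le B_2$, because $\min\{y,y^4\}\le y^2$.

\emph{Theorem \ref{T2}.} Take $a=B_p$. We may assume that $\gamma n\ge1$ and that the last term of the claim is at most $1$. Then $na^2\ge1$, and the smallness conditions of Lemma \ref{key} hold if $C$ is large. For $p\le6$, take $t=(Mn)^{-1/2}$ again. The same computation applies, and $a^2\le(na^p)^{2/(p-2)}\le\theta$. For $p\ge6$, use Lemma \ref{key}(ii) and put $y=\sqrt n\,M^{3/p}(2\ba)^3\le1$. Then $\ba^2\le y$ and $Mn\rho_1\le3n(2M^{1/p}\ba)^p\le3y^2$.

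\emph{Corollary \ref{consistent}.} We return to general $\eta$. On a ball $\Omega$, the density $\pi$ is bounded above and away from zero. Hence
\[
\Var_\pi g\le C_\Omega\,\E_\pi|\nabla g|^2+4\pi(\Omega^c)\|g\|_\infty^2 ,
\]
and Assumption \ref{A2} holds for every $\kappa>0$ with some $\gamma>0$. By dominated convergence,
\[
\delta_4(\eta)/\eta\le\E_\pi\big[|\nabla U|^2\min\{1,\eta|\nabla U|^2\}\big]\to0 .
\]
Theorem \ref{T1} gives the claim for warm starts. Every initial density is a total variation limit of warm ones.

\emph{Corollary \ref{complexity}.} Put $y=\eta B^2\le1$ and $n=\lceil C\log(CM/\epsilon)/(\gamma\eta)\rceil=\tilde O(K/y)$. For $p\le4$ we have $\delta_4(\eta)\le y^{p/2}$. The error is at most $\epsilon/3+C\sqrt y$ plus
\[
\tilde O(Ky^{p/2-1}),\qquad\tilde O(K^{2/(p-2)}y),\qquad\tilde O(K^{1/2}y)
\]
in the three ranges of $p$. Choose $y$ so that each term is at most $\epsilon/3$.\qed

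\section{Proof of Theorem \ref{T3}}\label{plower}

Rescale so that $\eta=1$. In this appendix constants may depend on $p$. Apart from $G$, $A$ and $Q$, auxiliary letters are local to each subsection. We write $Z\sim N(0,2)$ for the noise. The chain starts from $\pi$ unless stated otherwise.

\subsection{The term $K/\epsilon^2$}

Let $\pi\propto e^{-3\gamma x^2/2}(1+\theta\cos\omega x)$, with $\theta=12\epsilon$ and $\omega=B/(4\theta)$. It satisfies $PI(\gamma)$ by bounded perturbation, and $B_p\le C\sqrt\gamma+2\theta\omega\le B$. A direct computation gives $\E_\pi\cos\omega x\ge\theta/3=4\epsilon$. The last Gaussian increment gives $|\E\cos\omega x_n|\le e^{-\omega^2}$. Hence $e^{-\omega^2}\ge2\epsilon$, and so
\begin{equation}\label{L1}
\gamma\le B^2\le C\epsilon^2\log(1/\epsilon).
\end{equation}
Next take $\pi=N(0,1/\gamma)$ and $\mu_0=2\pi1_{x>0}$. Then $x_n$ is $(1-\gamma)^nx_0$ plus an independent centered Gaussian of variance at most $2/\gamma$. Thus $\PP(x_n>0)\ge\frac12+c(1-\gamma)^n$, which forces
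\begin{equation}\label{L2}
n\ge c\,\gamma^{-1}\log(1/\epsilon)=cKB^{-2}\log(1/\epsilon).
\end{equation}
Together, \eqref{L1} and \eqref{L2} give $n\ge cK/\epsilon^2$.

\subsection{A wall: the case $2<p\le4$}

\emph{The target.} Let $s=C/B$, which is large by \eqref{L1}. Put
\[
k=p-1+\frac1{\log s},\qquad\omega(x)=x^k\Big(1+\frac{x\log s}s\Big),\qquad U(x)=\frac{x^2}{2s^2}-\log\omega(x).
\]
For $x<\rho$, replace $\log\omega$ by its tangent line at $\rho$. The number $\rho>0$ is chosen last, and is very small. The potential is $s^{-2}$-strongly convex, so $PI(\gamma)$ holds for large $K$. The normalizing constant is $\cZ\asymp s^p\log s$. The region $x<\rho$ contributes $O(\rho^{k+1-p})$ to $B_p^p$, and the rest contributes $O(s^{-p})$. So $B_p\le B$ if the constant in the definition of $s$ is large.

\emph{The chain must avoid the wall.} Fix a large constant $L$, and let $\tau=\min\{j:x_j\le L\}$. From $x>L$, the next point is Gaussian with mean at least $L-1$. Given that it is at most $L$, it lies in $(1,L]$ with probability at least $c$. From there, it moves to $(-1,0)$ with probability at least $c$. The drift is then at least $k/\rho$. For small $\rho$, the chain afterwards stays above $\rho^{-1/2}$ until time $n$ with probability at least $1/2$.

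Thus, given $1\le\tau\le n$, we have $x_n\notin(L,\rho^{-1/2})$ with probability at least $c$. The assumed accuracy implies
\begin{equation}\label{exit}
\PP(\tau\le n)\le C(\epsilon+1/\cZ).
\end{equation}

\emph{The chain hits the wall at rate $c/\cZ$.} Let
\[
h(x)=\int_{\max\{x,L/2\}}^\infty\frac{1+1/z}{\omega(z)}\,dz .
\]
Then $0\le h\le1$ and $\E_\pi h\le Cs^2/\cZ$. For $x>L/2$,
\[
h''+bh'\ge\frac{x^{-2}+x/s^2}\omega,\qquad|h^{(j)}|\le\frac{Cx^{1-j}}\omega\quad(1\le j\le4).
\]
For $x>L$, a fourth-order Taylor expansion on $\{|Z|\le x/4\}$ gives
\[
|Qh-h-h''-bh'|\le\frac C\omega\Big(\frac{b^2}x+\frac{|b|}{x^2}+\frac1{x^3}\Big).
\]
Since $|b|\le C/x+x/s^2$, the right side is at most half the lower bound above when $L$ and $s$ are large. With $y=x/s$ we obtain, for $x>L$,
\[
Qh-h\ge\frac c\cZ\,\frac{y^{1-k}}{1+y},\qquad Q(x^2)-x^2\le C-y^2 .
\]
For a small constant $c_0$, the function $u=1-h+c_0x^2/\cZ\ge0$ therefore satisfies
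\[
Qu-u\le-c(1+y^2)/\cZ\le-cu/\cZ\qquad(x>L).
\]
Hence $\E[1-h(x_n);\tau>n]\le e^{-cn/\cZ}(1+Cs^2/\cZ)$. The assumed accuracy gives $\E[1-h(x_n)]\ge1-\epsilon-Cs^2/\cZ$. With \eqref{exit}, these imply
\[
1-e^{-cn/\cZ}\le C(\epsilon+s^2/\cZ).
\]
The right side is small, so $n\le C(\epsilon\cZ+s^2)$. By \eqref{L2}, $s^2\le Cn/K$. For large $K$ we conclude that $n\le C\epsilon(n/K)^{p/2}\log n$, which is the required bound.

\subsection{A ratchet: the case $p\ge4$}

\emph{The target.} Let $\lambda=C\gamma$. By \eqref{L1} and \eqref{L2}, $\lambda\le\epsilon^{3/2}$ and $\lambda n\ge1$. Take parameters $\Lambda$ and $\ell$ with
\begin{equation}\label{par}
\Lambda_0\le\Lambda\le\ell^{2/3},\qquad\ell\le\lambda^{-1/2}/\log^2(1/\lambda),
\end{equation}
where $\Lambda_0$ is a large constant. Put
\[
r=\sqrt{\ell^2+x^2},\qquad\alpha=\frac\Lambda r,\qquad u_0=\arctan\frac x\ell,\qquad b_0=\frac{2x}{r^2}-\frac{\lambda r^2u_0}\ell .
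\]
Then $u_0''+b_0u_0'=-\lambda u_0$. Let $v=\cos x-\cos2x$, let $V$ be its mean-zero primitive, and let $I=[-\lambda^{-1/2},\lambda^{-1/2}]$. Define
\[
\pi_0\propto\exp\Big(\int_0^xb_0-3(x^2-1/\lambda)_+\Big),\qquad\pi\propto\pi_0\,e^{\alpha V}.
\]
On $I$ the drift is $b=b_0+\alpha v+\alpha'V$. Put $R=(\ell/\lambda)^{1/3}$, which is much larger than $\ell$. Both densities are at most $CR^{-3}r^2e^{-c|x|^3/R^3}$, and $|x|^3/R^3\ge\log^2(1/\lambda)$ outside $I$. It follows that
\begin{equation}\label{mom}
B_p(\pi)^p\le C\Lambda^p\ell^{2-p}\lambda,\qquad B_p(\pi_0)\le C/\ell,\qquad\pi(I^c)\le\epsilon .
\end{equation}

We check the Poincar\'e inequality. The function $\tilde\pi=\exp\int_0^xb_0$ satisfies $\lambda\int_x^\infty u_0\tilde\pi=u_0'(x)\tilde\pi(x)$. The ratio $\pi/\tilde\pi$ is within a constant factor of a nonincreasing function of $|x|$. So $\lambda\int_x^\infty u_0\pi\le Cu_0'(x)\pi(x)$ for $x\ge0$, and symmetrically for $x\le0$. Integrating
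\[
(g(x)-g(0))^2\le u_0(x)\int_0^x\frac{(g')^2}{u_0'}
\]
against $\pi$ gives $PI(c\lambda)$. Hence $PI(\gamma)$ holds if the constant in $\lambda=C\gamma$ is large.

Let $\tau$ be the exit time from $I$. Outside $I$ we have $|x+b(x)|\ge4|x|$, so after exiting, the chain never returns with probability at least $1/2$. Suppose now that ULA has error at most $\epsilon$ on $\pi$. Then $\PP(\tau\le n)\le4\epsilon$. We will deduce that $\Lambda^3/\ell^2\le C\epsilon$.

\emph{The cell problem.} Write $\langle\cdot\rangle$ for the mean over a period. The operator $A$ is invertible on mean-zero trigonometric polynomials, and $\Gamma=GA^{-1}$ multiplies frequency $j$ by $g_j=1/(e^{j^2}-1)$. Define mean-zero trigonometric polynomials by
\[
A\chi_1=v,\qquad A\chi_2=vG\chi_1',\qquad A\chi_3=vG\chi_2'+\tfrac12v^2G\chi_1''-c_3 .
\]
The second equation is solvable because $\langle v\,\Gamma v'\rangle=0$. The third is solvable for
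\[
c_3=-\langle v(\Gamma v')^2\rangle+\tfrac12\langle v^2\,\Gamma v''\rangle=\tfrac14g_1(1-g_1)+g_1g_2+\tfrac12g_2\in(0,1).
\]
By Taylor's formula,
\begin{equation}\label{cell}
\alpha v+\sum_{j=1}^3\alpha^j\big(G\chi_j(x+\alpha v)-\chi_j(x)\big)=c_3\alpha^3+O(\alpha^4).
\end{equation}
Thus the ripple gives the discrete chain a mean velocity of about $c_3\alpha^3$.

\emph{A test function.} Put $\theta=c_3\Lambda^3/(4\ell^2)$ and $w=u_0+\theta\ell/r$. Then $w'\ge\ell/(2r^2)$, so $c_3\alpha^3w'\ge2\theta\ell^3/r^5$. Since $(xu_0+\ell)/r=u_0\sin u_0+\cos u_0\ge1$, we also have
\begin{equation}\label{slow}
w''+b_0w'+\lambda w=\theta\Big(\lambda\,\frac{xu_0+\ell}r-\frac{\ell^3}{r^5}\Big)\ge\theta\lambda-\theta\frac{\ell^3}{r^5}.
\end{equation}
Let $s_1=2(\alpha w')'+b_0\alpha w'$, and define
\[
u=w+w'\sum_{j=1}^3\alpha^j\chi_j+\alpha'w'A^{-1}V+s_1A^{-1}G\chi_1' .
\]
On all of $\R$ we have $|u|\le C$ and $|u-w|\le C\Lambda/\ell^2$.

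Put $t=1/r+\lambda r^2/\ell$. On $I$ we have $t\le3/\ell$ and $|b|\le C(\alpha+t)$. Each correction in $u$ has the form $s\chi$, where $\chi$ is a trigonometric polynomial and $|s^{(i)}|\le C\bar sr^{-i}$ for $i\le2$. Here $\bar s=\alpha^j\ell/r^2$ for the first three corrections, and $\bar s=\alpha t\ell/r^2$ for the last two. Expand $w(x+b+Z)$ and $s(x+b+Z)$ around $x$, and use $\E[Z\chi(y+Z)]=2G\chi'(y)$. On $I$ this gives
\begin{align*}
Qw-w&=w''+bw'+O\big(\ell r^{-2}\alpha t(\alpha+t)\big),\\
Q(s\chi)&=s\,G\chi(x+\alpha v)+(2s'+b_0s)G\chi'+O\big(\bar s\,t(\alpha+t)\big)\\
&=s\,G\chi+O\big(\bar s(\alpha+t)\big).
\end{align*}
Use the finer expansion for the first three corrections and the coarser one for the last two. Those last two cancel the terms $\alpha'w'V$ and $s_1G\chi_1'$. By \eqref{cell},
\[
Qu-u=w''+b_0w'+c_3\alpha^3w'+O\big(\ell r^{-2}(\alpha^2t+\alpha t^2+\alpha^4)\big).
\]
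On $I$ we have $\alpha^2t+\alpha t^2\le C\Lambda^2(r^{-3}+\lambda r^2\ell^{-3})$, and $\alpha\le\Lambda^{-1/2}$ by \eqref{par}. So the remainder, and also $\lambda|u-w|$, are at most $C\Lambda^{-1/2}\theta(\ell^3/r^5+\lambda)$. For large $\Lambda_0$, \eqref{slow} gives
\begin{equation}\label{sub}
Qu\ge(1-\lambda)u+\lambda\theta/2\qquad\text{on }I .
\end{equation}

\emph{The bias.} Since $\pi_0$ is even, $\int u_0\pi_0=0$. One integration by parts and \eqref{mom} give $|\int u_0\alpha V\pi_0|\le C\Lambda/\ell^2$. Expanding $e^{\alpha V}$ then gives $|\E_\pi u_0|\le C\Lambda^2/\ell^2$. Also $\E_\pi(\ell/r)\le C\ell/R$, which is small. Therefore $\E_\pi u\le\theta/4$.

Let $m_j=\E[u(x_j);\tau>j]$. By \eqref{sub},
\[
m_{j+1}\ge(1-\lambda)m_j+\lambda\theta/3-C\,\PP(\tau=j+1)\qquad(j<n).
\]
Both $m_0$ and $m_n$ are within $C\epsilon$ of $\E_\pi u$. Iteration gives
\[
\big(1-(1-\lambda)^n\big)\big(\theta/3-\E_\pi u\big)\le C\epsilon .
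\]
Since $\lambda n\ge1$, we obtain $\Lambda^3/\ell^2\le C_1\epsilon$, with $C_1$ independent of $\Lambda$ and $\ell$.

\emph{Choice of parameters.} Impose $\Lambda^3/\ell^2=2C_1\epsilon$. Then ULA fails on $\pi$, so $\pi$ must violate $B_p\le B$. By \eqref{mom},
\begin{equation}\label{final}
B^p\le C\Lambda^p\ell^{2-p}\lambda,\qquad\lambda=CB^2/K .
\end{equation}
For $p\le6$ take $\Lambda=\Lambda_0$, so that $\ell\asymp\epsilon^{-1/2}$. For $p\ge6$ take $\ell=\lambda^{-1/2}/\log^2(1/\lambda)$. Both choices satisfy \eqref{par}, because $\lambda\le\epsilon^{3/2}$ and $\epsilon$ is small.

In the first case \eqref{final} gives $B^2\le C\epsilon K^{-2/(p-2)}$. In the second it gives $B^3\le C\Lambda^3/\ell^3\le C\epsilon/\ell$, and hence $B^2\le C\epsilon K^{-1/2}\log^2n$. Inserting these bounds in \eqref{L2} gives the remaining terms of \eqref{Np}.

Finally, since $B_2\le B_p$, the class for $p=2$ contains the class for every $p>2$. The exponents in \eqref{Np} are unbounded as $p\downarrow2$, which proves the last claim of the theorem.\qed

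\section{Useful lemmas}\label{useful}

Here $t\in[p/(p-1),p]$, its conjugate exponent is $t'$, and functions may take values in any Euclidean space.

\begin{lemma}\label{heat}
Pointwise,
\begin{align}
|\nabla G_sg|&\lesssim s^{-1/2}(G_s|g|^t)^{1/t},\qquad|\nabla^2G_sg|\lesssim s^{-1}(G_s|g|^t)^{1/t},\label{grad}\\
|Hg(x+z)|&\le2\big(H|g|^t(x)\big)^{1/t}\qquad(|z|\le1/p).\label{CM}
\end{align}
On $L^t(dx)$, the operators $\nabla G_s$ and $\dv G_s$ have norm $\lesssim s^{-1/2}$, and $\Delta G_s$ has norm $\lesssim s^{-1}$. For vector fields $V\in W^{1,q}$,
\begin{equation}\label{riesz}
\|\dv V\|_q\lesssim\|\nabla V\|_q\lesssim\|\dv V\|_q+\|\nabla V-(\nabla V)^\top\|_q .
\end{equation}
\end{lemma}
\begin{proof}
We have $\nabla G_sg(x)=(2s)^{-1}\E[g(x+Z)\otimes Z]$ with $Z\sim N(0,2sI_d)$. Pair this with a matrix $N$ of norm one. H\"older's inequality and the Gaussian bound $(\E|NZ|^{t'})^{1/t'}\le C\sqrt{t's}$ give the first part of \eqref{grad}. Applying it twice gives the second. Inequality \eqref{CM} is H\"older's inequality for the likelihood ratio $e^{z\cdot Z-|z|^2/2}$, with $Z\sim N(0,I_d)$. The operator bounds follow by integration and duality, since $\Delta G_s=\dv G_{s/2}\nabla G_{s/2}$.

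For \eqref{riesz} we use the dimension-free bound for the Riesz transforms \cite{Stein,BW}:
\[
\Big\|\Big(\sum_j|R_jg|^2\Big)^{1/2}\Big\|_t\le C\max\{t,t'\}\,\|g\|_t .
\]
Gaussian randomization extends it to vector-valued $g$, at the cost of a factor $C\sqrt t$. Apply this bound and its dual to the identities
\[
\dv V=-\sum_{i,j}R_iR_j\partial_iV_j,\qquad
\partial_iV_j=-R_iR_j\dv V-\sum_kR_iR_k(\partial_kV_j-\partial_jV_k).\qedhere
\]
\end{proof}

\begin{lemma}\label{tame}
The operators $\Theta$, $\Psi$ and $\nabla\Psi$ have norm $\lesssim1$ on $L^t(dx)$. Let $T\in\{G_{1/4},\Theta,\Psi\}$. For vector fields $V\in W^{1,q}$ and $F\in L^p$, and scalar $g\in L^p$,
\begin{equation}\label{comm}
\Big|\int V\cdot(F\,Tg-g\,TF)\Big|\lesssim\|\nabla V\|_q\|F\|_p\|g\|_p .
\end{equation}
\end{lemma}
\begin{proof}
For a function $T$ of the Laplacian, let $[T]$ be the best constant in \eqref{comm}, and let $\|T\|$ be its norm on $L^p$. Moving one factor at a time shows that $[T_1T_2]\le[T_1]\|T_2\|+\|T_1\|[T_2]$.

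For $T=G_s$, the integral equals $\E\int(V(x)-V(x+Z))\cdot F(x)\,g(x+Z)\,dx$. Since $q\le2$, we have $\E\|V(\cdot+Z)-V\|_q\le\sqrt{2s}\,\|\nabla V\|_q$. So $[G_s]\le\sqrt{2s}$. For smooth $F$ and $g$ with derivatives in $L^p$,
\[
\int V\cdot(F\Delta g-g\Delta F)=-\sum_{i,j}\int\partial_iV_j\,(F_j\partial_ig-g\,\partial_iF_j).
\]
Move the three factors of $\Delta G_s=G_{s/2}\Delta G_{s/2}$ in turn, and use Lemma \ref{heat}. This gives $[\Delta G_s]\lesssim s^{-1/2}$. Hence $\Delta^2G_s$ has norm $\lesssim s^{-2}$ on $L^t$, and $[\Delta^2G_s]\lesssim s^{-3/2}$.

Write $\{s\}$ for the fractional part of $s$. The symbol of $\Theta$ equals $\lambda\int_0^\infty\{s\}e^{-s\lambda}\,ds$. Splitting the integral at $s=1$ and integrating by parts gives
\[
\Theta=J-\tfrac12G+\tfrac12\int_1^\infty\big(\{s\}^2-\{s\}\big)\Delta^2G_s\,ds .
\]
This proves the claims for $\Theta$. The others follow from $\Psi=G_{1/4}\big(G_{1/4}-\Delta G_{1/4}(1-\Theta)\big)$.
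\end{proof}

\end{document}
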